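# The Jacobian at Equilibrium Controls the Generalization of Implicit Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for implicit networks rely on a fixed point operator that is contractive or strongly monotone everywhere. In practice, one often regularizes only its Jacobian at the equilibria of the training inputs. We prove that this local information is enough when the biases carry Gaussian noise. Our bound holds for all weights, for nonsmooth activations, and for networks with many equilibria. The sample complexity is of order $B^2(R^2/s^2+k/\mu^2)$, up to a logarithm. Here $B$ is the distance from initialization, $R$ the size of the features, $s$ the noise level, $k$ the number of neurons, and $\mu$ a lower bound on the smallest singular value of $I-J$ at the equilibrium. Both terms are optimal. With no information on the Jacobian, we show that $\tilde O(p)$ samples suffice for $p$ parameters, with logarithmic dependence on $s$. The noise can be removed from the first bound for smooth well-posed networks, but not for piecewise linear ones.

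## 1 Introduction

An implicit network maps an input $d$ to a solution of a trainable fixed point equation (Bai et al., 2019; El Ghaoui et al., 2021). We write this equation as

$$x=T_W(x;d)+\xi,\qquad T_W(x;d)=T_0(x;d)+Wf(x;d). \tag{1}$$

The state $x\in\mathbb R^k$ collects the pre-activations of all neurons, including the output neurons. The map $f$ computes fixed nonlinear features, $T_0$ is the operator at initialization, and $W\in\mathbb R^{k\times n}$ is the displacement of the weights. The random bias $\xi\sim N(0,s^2I)$ is drawn once per forward pass and held fixed while (1) is solved. Setting $s=0$ gives the deterministic network.

Wu Fung and Berkels (2024) proved a generalization bound of order $\sqrt{p/N}$, up to a logarithm, for $N$ samples and $p$ parameters, assuming that the operator is a global contraction. They point out that many successful models forgo this constraint in favor of good initialization and Jacobian regularization (Bai et al., 2021). They ask how those mechanisms can enter a generalization bound.

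The difficulty is that a Jacobian at one point says nothing about the rest of the state space. Without contraction, a small change of weights can create or destroy distant equilibria. Even when the equilibrium is unique and the loss is averaged over the noise, a change of size $2^{-k}$ in the weights can change the loss by a constant (Section 6). An argument that follows the fixed point as the weights move must pay for this sensitivity.

### 1.1 Our Contribution

We answer this question for (1). In the simplest case the equilibrium is unique, the loss takes values in $[0,1]$, $\|W\|_F\le B$ and $\|f\|\le R$. Writing $J$ for the Jacobian of $T_W$ at the equilibrium, we prove

$$\text{test loss}\le\text{training loss}+\hat{\mathbb P}\big(\sigma_{\min}(I-J)<\mu\big)+O\!\left(\sqrt{\frac{B^2}{N}\Big(\frac{R^2}{s^2}+\frac{k+\log N}{\mu^2}\Big)+\frac{\log(2/\delta)}N}\right),$$

where $\hat{\mathbb P}$ is over the training inputs and the noise. No contraction factor, monotonicity constant or activation margin appears. The full results are as follows.

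- Theorem 4 gives such a bound for **all** weights, without uniqueness. The training term then adds up the losses of the well-conditioned equilibria.
- Theorem 5 uses no Jacobian information. It gives the rate $\sqrt{p/N}$, up to a logarithm, with no dependence on the Lipschitz constant of the operator in $x$.
- Corollary 2 gives a margin bound for deterministic smooth networks.
- Theorem 6 shows that both complexity terms, the noise, and the summation over equilibria are necessary.

The idea is to count equilibria instead of following them. Their expected number has an explicit density, which is a determinant times a Gaussian factor. We estimate the two factors without bias from two independent noisy copies of the weights. A Hermite expansion shows that the relevant part of the estimate has a second moment bounded independently of the dimension.

**Table 1: Nomenclature**

| | |
|---|---|
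| $k$: state dimension | $n$: number of features |
| $N$: number of samples | $p$: number of free parameters |
| $s$: noise level | $\varphi_v$: density of $N(0,vI_k)$ |
| $F_W(x;d)=x-T_W(x;d)$: residual | $J_W=\nabla_xT_W$ and $A_W=I-J_W$ |
| $\mathcal X$: admissible states | $R$: bound on the features over $\mathcal X$ |
| $B$: bound on the Frobenius norm of $W$ | $\mu$: threshold for $\sigma_{\min}(A_W)$ |

## 2 Related Work

**Explicit Networks.** Norm-based bounds for feedforward networks involve products of operator norms (Bartlett et al., 2017; Neyshabur et al., 2018; Shamir, 2026). Nagarajan and Kolter (2019) and Wei and Ma (2019) replace these products by Jacobians on the training data. The former need pre-activations bounded away from zero, and the latter need smooth activations. Both arguments proceed through the layers in order, and a network with feedback has no such order.

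**Noisy Networks.** Fathollah Pour and Ashtiani (2022) show that noise between layers controls the capacity of compositions. In a feedforward network, Gaussian weight noise is equivalent to Gaussian pre-activation noise. This is the local reparameterization of Kingma et al. (2015). The equivalence fails under feedback, and our Lemmas 1–3 provide a substitute. A direct PAC-Bayes bound would concern a different predictor, whose weights are random and whose equilibrium may no longer be unique. Bias noise preserves well-posedness. It is also used in perturbed optimization layers (Berthet et al., 2020).

**Implicit Networks.** The closest works are Wu Fung and Berkels (2024) and Pabbaraju et al. (2021). The latter prove a PAC-Bayes margin bound for monotone equilibrium networks (Winston and Kolter, 2020), which degrades polynomially with the global monotonicity constant. Gao and Gao (2022) treat the kernel regime, and Taniguchi and Sonoda (2026) treat Picard iterations in operator learning. Anil et al. (2022) observe that networks whose output does not depend on the solver's starting point extrapolate better. We know of no earlier norm-based bound for implicit networks whose stability hypothesis concerns only the Jacobian at equilibria.

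**Tools.** Our density is an elementary case of the Kac–Rice formula, which Wainrib and Touboul (2013) use to count equilibria of random networks. The same determinant appears in Ramer's (1974) change of variables for Gaussian measures. Lemma 4 combines sign-pattern counting (Goldberg and Jerrum, 1995) with the approximation of a norm by a root of a polynomial (cf. Barvinok, 2003).

## 3 Preliminaries

Let $S=\{(d_i,y_i)\}_{i=1}^N$, with $N\ge2$, be an i.i.d. sample. We write $\mathbb E,\mathbb P$ for averages over the data distribution and $\hat{\mathbb E},\hat{\mathbb P}$ for averages over $S$. Both include an average over $\xi$ where it occurs. Other expectations carry a subscript. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $c,C$ are positive absolute constants. We fix a bounded Borel set $\mathcal X\subset\mathbb R^k$ and often omit $d$ from the notation.

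**Definition 1 (Regular Point).** For $\mu\ge0$, a point $x$ is *$\mu$-regular* for $(W,d)$ if $x\in\mathcal X$, the maps $T_0(\cdot;d)$ and $f(\cdot;d)$ are differentiable at $x$, and $\sigma_{\min}(A_W(x;d))\ge\mu$.

The last condition holds if $\|J_W(x;d)\|\le1-\mu$, but it also allows Jacobians of large norm.

**Definition 2 (Equilibrium Losses).** Given $(W,d,y)$ and a loss $\ell(x,y)$, let $Z_\mu(\xi)$ be the sum of $\ell(x,y)$ over all $\mu$-regular solutions of (1). Set

$$\ell^+_\mu(W;d,y)=\mathbb E_\xi Z_\mu,\qquad \ell^-_\mu(W;d,y)=\mathbb E_\xi\min\{1,Z_\mu\}.$$

For a loss in $[0,1]$, $\ell^-_\mu$ dominates the expected loss of the worst $\mu$-regular equilibrium. The two quantities agree when there is at most one such equilibrium.

**Definition 3 (Well-Posedness).** $W$ is *well posed* if (1) has exactly one solution $x^\star$ for every $d$ and $\xi$. In that case $\mathcal L(W)=\mathbb E\,\ell(x^\star,y)$ and $\hat{\mathcal L}(W)=\hat{\mathbb E}\,\ell(x^\star,y)$.

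We use three standard theorems.

**Theorem 1 (Area Formula; Evans and Gariepy, 2015, Section 3.3).** If $F:\mathbb R^k\to\mathbb R^k$ is locally Lipschitz, $b\ge0$ is Borel, and $\xi\sim N(0,s^2I)$ with $s>0$, then

$$\mathbb E_\xi\sum_{x:\,F(x)=\xi}b(x)=\int b(x)\,|\det\nabla F(x)|\,\varphi_{s^2}(F(x))\,dx. \tag{2}$$

In particular, almost surely no solution lies in a given null set, such as the set where a locally Lipschitz map is not differentiable.

**Theorem 2 (PAC-Bayes Change of Measure; see Catoni, 2007).** Let $Q_0$ be a distribution independent of $S$, and let $Y$ be bounded with $\mathbb E_Se^{Y(V,S)}\le1$ for every $V$. With probability at least $1-\delta$, all distributions $Q$ satisfy

$$\mathbb E_{V\sim Q}Y(V,S)\le\mathrm{KL}(Q\|Q_0)+\log(1/\delta).$$

**Theorem 3 (Warren's Bound; Goldberg and Jerrum, 1995).** A list of $m\ge p$ polynomials of degree at most $q$ on $\mathbb R^p$ realizes at most $(8eqm/p)^p$ sign vectors in $\{-1,0,1\}^m$.

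## 4 Generalization of Implicit Networks

We list the assumptions, then the lemmas, then the main results. The proofs are in Appendix A.

**Assumption 1 (Architecture).** The maps $T_0$ and $f$ are Borel. For each $d$, $T_0(\cdot;d)$ is locally Lipschitz, and $f(\cdot;d)$ is $1$-Lipschitz with values in an affine subspace of dimension at most $k$. This subspace may depend on $d$.

**Assumption 2 (Features and Loss).** We have $\|f(x;d)\|\le R$ for all $x\in\mathcal X$ and all $d$. The loss $\ell$ is Borel with values in $[0,1]$.

Neither assumption involves $W$. The dimension condition can always be met by padding the state, and the loss may be the zero-one loss.

Fix $s,\mu>0$. By (2),

$$\ell^+_\mu(W)=\int\ell(x,y)\,\mathbf 1\{x\text{ is }\mu\text{-regular for }W\}\,|\det A_W(x)|\,\varphi_{s^2}(F_W(x))\,dx. \tag{3}$$

Let $G_1,G_2\in\mathbb R^{k\times n}$ be independent, with i.i.d. centered Gaussian entries of variances

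$$a_1^2=\frac{s^2}{2R^2},\qquad a_2^2=\frac{\mu^2}{96(k+\log N)}.$$

Let $Q_W$ be the law of $V=(W+G_1,W+G_2)$. On $\mathcal X$, put $v(x)=s^2-a_1^2\|f(x)\|^2\ge s^2/2$. Our surrogate for (3) is

$$H(V;d,y)=\int\ell(x,y)\,\mathbf 1\{x\text{ is }\tfrac{3\mu}4\text{-regular for }V_2\}\,|\det A_{V_2}(x)|\,\varphi_{v(x)}(F_{V_1}(x))\,dx. \tag{4}$$

It depends on $V$ alone, so Theorem 2 can be applied to it.

**Lemma 1 (Perturbed Determinant).** Let $G\in\mathbb R^{k\times n}$ have i.i.d. $N(0,a^2)$ entries, and let $M\in\mathbb R^{n\times k}$. If an event $E$ is invariant under changing the sign of any row of $G$, then $\mathbb E_G[\mathbf 1_E\det(I-GM)]=\Pr(E)$. If $a^2\|M\|_F^2\le\frac12$, then $\mathbb E_G\det(I-GM)^2\le2$.

**Lemma 2 (Perturbed Residual).** Under Assumptions 1 and 2, fix $W$, $d$ and a bounded Borel function $b$ on $\mathcal X$, extended by zero. The integral

$$I_b=\int_{\mathcal X}b(x)\,|\det A_W(x)|\,\varphi_{v(x)}(F_{W+G_1}(x))\,dx$$

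satisfies

$$\mathbb E_{G_1}I_b=\mathbb E_\xi\sum_{F_W(x)=\xi}b(x),\qquad \mathbb E_{G_1}I_b^2\le2\,\mathbb E_\xi\Big(\sum_{F_W(x)=\xi}|b(x)|\Big)^2.$$

**Lemma 3 (Bounds on the Surrogate).** Under Assumptions 1 and 2, let $\lambda\in(0,\frac12]$, $X=\min\{1,\lambda H\}$ and $g(t)=t-t^2/2$. For every $(W,d,y)$,

$$\mathbb E_{Q_W}X\le\min\{1,\lambda\ell^+_{\mu/2}\}+\frac1N,\qquad \mathbb E_{Q_W}g(X)\ge\lambda(1-2\lambda)\,\ell^-_\mu-\frac1N.$$

**Lemma 4 (Covering Integrals of Polynomials).** Let $p\le N$. For $i=1,\dots,N$, let $n_i(w)=\int|q_i(w,x)|\,d\nu_i(x)$, where $q_i(\cdot,x)$ is a polynomial of degree at most $k$ on $\mathbb R^p$ with $\nu_i$-integrable coefficients. The set of vectors $(\min\{1,n_i(w)\})_{i\le N}$, $w\in\mathbb R^p$, has a $3/N$-cover in the maximum norm of log-cardinality at most $2p\log(32ekN^3)$.

Lemmas 1–3 yield the main result.

**Theorem 4 (Generalization from the Jacobian at Equilibrium).** Under Assumptions 1 and 2, fix $s,\mu>0$, $\lambda\in(0,\frac12]$ and $\delta\in(0,1)$. Define

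$$\Gamma(B)=B^2\Big(\frac{R^2}{s^2}+\frac{48(k+\log N)}{\mu^2}\Big)+\log\frac2\delta+2.$$

With probability at least $1-\delta$, every $W\in\mathbb R^{k\times n}$ satisfies

$$(1-2\lambda)\,\mathbb E\,\ell^-_\mu\le\hat{\mathbb E}\min\{1/\lambda,\ \ell^+_{\mu/2}\}+\frac{\Gamma(\|W\|_F)}{\lambda N}, \tag{5}$$

as well as the same inequality with $\mathbb E$ and $\hat{\mathbb E}$ exchanged. Consequently, for fixed $B$, with probability at least $1-\delta$ every $W$ with $\|W\|_F\le B$ satisfies

$$\mathbb E\,\ell^-_\mu\le\hat{\mathbb E}\,\ell^+_{\mu/2}+\sqrt{\frac{8\Gamma(B)}N},\qquad \hat{\mathbb E}\,\ell^-_\mu\le\mathbb E\,\ell^+_{\mu/2}+\sqrt{\frac{8\Gamma(B)}N}. \tag{6}$$

Lemma 4 yields a bound that covers all equilibria in $\mathcal X$, however badly conditioned.

**Theorem 5 (Generalization Without Stability).** Under Assumptions 1 and 2, suppose that $\|x-T_0(x;d)\|\le C_0$ for all $x\in\mathcal X$ and all $d$. Fix $s,B>0$ and a $p$-dimensional space of matrices, and put $\kappa=BR(C_0+BR)/s^2$. With probability at least $1-\delta$, every $W$ in this space with $\|W\|_F\le B$ satisfies

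$$\big|\mathbb E\min\{1,\ell_0^+\}-\hat{\mathbb E}\min\{1,\ell^+_0\}\big|\le\varepsilon_p:=C\sqrt{\frac{p\log\big(kN(1+\kappa)\big)+\log(2/\delta)}N}.$$

For well-posed weights, both theorems become statements about the ordinary loss.

**Corollary 1 (Well-Posed Networks).** In the setting of (6), with probability at least $1-\delta$, every well-posed $W$ with $\|W\|_F\le B$ satisfies

$$\mathcal L(W)\le\hat{\mathcal L}(W)+\hat{\mathbb P}(x^\star\text{ is not }\mu\text{-regular})+\sqrt{8\Gamma(B)/N}. \tag{7}$$

Likewise, in the setting of Theorem 5, every well-posed $W$ satisfies $\mathcal L(W)\le\hat{\mathcal L}(W)+\hat{\mathbb P}(x^\star\notin\mathcal X)+\varepsilon_p$.

**Corollary 2 (Smooth Networks Without Noise).** Under Assumptions 1 and 2, let $T_0$ and $f$ be differentiable in $x$, and let the margin $\mathsf m(x,y)$ be $1$-Lipschitz in $x$. Fix $B,\beta,\gamma,\mu>0$ and put $\rho=\min\{\gamma,\mu/\beta\}$. Write $x^0$ for the equilibrium at $\xi=0$. With probability at least $1-\delta$, every well-posed $W$ with $\|W\|_F\le B$ whose Jacobian $J_W$ is $\beta$-Lipschitz in $x$ satisfies

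$$\begin{aligned}\mathbb P\big(\mathsf m(x^0,y)\le0\big)\le{}&\hat{\mathbb P}\big(\mathsf m(x^0,y)\le\gamma\ \text{ or }\ x^0\text{ is not }\mu\text{-regular}\big)\\&+C\sqrt{\frac{B^2(1+R/\rho)^2(k+\log N)/\mu^2+\log(2/\delta)}N}.\end{aligned}$$

**Remarks.** The first inequality in (6) applies to every solver. Suppose that a prediction is accepted only when the solver returns a $\mu$-regular equilibrium, which can be checked without the label. The loss incurred on accepted predictions then has expectation at most $\mathbb E\,\ell^-_\mu$, whichever equilibrium is selected. The training term is small when the well-conditioned equilibria of the training inputs give correct answers, and nothing is assumed about other inputs. For well-posed weights, (7) also accounts for test inputs with badly conditioned equilibria.

Taking $\lambda=\frac14$ in (5) gives the rate $8\Gamma/N$ when the training term vanishes. A union bound over dyadic values allows $s$ and $\mu$ to be chosen after training. Neither the input dimension nor the diameter of $\mathcal X$ enters Theorem 4.

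In Theorem 5, the noise level takes over the role of the contraction gap in Wu Fung and Berkels (2024). It appears only inside the logarithm, so it may be polynomially small in $N$.

## 5 Example Architectures

We revisit the three architectures of Wu Fung and Berkels (2024) without their contraction constraints. Assume $\|d\|\le C_d$.

### 5.1 Single-Layer Implicit Network

Let $\sigma$ be nondecreasing and $1$-Lipschitz. The network $z=\sigma(W_1z+Ud+b)$ with linear readout $P$ has noisy pre-activations

$$h=W_1\sigma(h)+Ud+b+\xi',\qquad o=P\sigma(h)+\xi''.$$

This is (1) with $x=(h,o)$ and $f=(\sigma(h),d,1)$, where $W$ holds the displacements of $W_1,U,b,P$. If $\|\sigma(h)\|\le C_{\rm out}$ on $\mathcal X$, we may take $R^2=C_{\rm out}^2+C_d^2+1$. A multilayer cell fits the same form after stacking its pre-activations.

**Lemma 5 (Single-Layer Networks).** If all principal minors of $I-W_1$ are positive, the network is well posed. Let $\Sigma=\operatorname{diag}\sigma'(h)$. If $\|W_1\|,\|P\|\le\Lambda$ with $\Lambda\ge1$, and $\|\Sigma W_1\|\le\frac12$, then $\sigma_{\min}(A_W(x))\ge1/(7\Lambda^2)$.

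The first statement is classical (cf. Sandberg and Willson, 1969). Its condition covers all $W_1$ with $\|W_1\|<1$ and all feedforward networks, and it places no bound on any norm. For well-posed weights with $\|W_1\|,\|P\|\le\Lambda$, Markov's inequality and (7) with $\mu=1/(7\Lambda^2)$ give

$$\mathcal L(W)\le\hat{\mathcal L}(W)+4\,\hat{\mathbb E}\|\Sigma W_1\|_F^2+\hat{\mathbb P}(x^\star\notin\mathcal X)+\sqrt{8\Gamma(B)/N}.$$

The matrix $\Sigma W_1$ is the Jacobian of the iteration in $z$ at its fixed point. The first two terms therefore have the form of the Jacobian-regularized objective of Bai et al. (2021).

### 5.2 Monotone Equilibrium Network

Here the symmetric part of $I-W_1$ is at least $mI$ for some $m>0$. All principal minors of $I-W_1$ are then positive, so Corollary 1 applies, as does Corollary 2 for smooth activations. Both hold simultaneously for all $m>0$, and $m$ appears in neither. The global constant in Pabbaraju et al. (2021) is replaced by the conditioning observed on the training data.

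### 5.3 Gradient-Descent Based Network

Consider the energy $\frac12\|Az-d\|^2+\sum_j\psi((Kz)_j)$ with a learned matrix $K$. The potential $\psi$ has a $1$-Lipschitz derivative and need not be convex. With $x=(z,u)$, take

$$T_W(x;d)=\big(z-A^\top(Az-d)-K^\top\psi'(u),\ Kz\big),\qquad f=(z,\psi'(u)).$$

The equilibria are the critical points of the perturbed energy $\frac12\|Az-d\|^2+\sum_j\psi((Kz+\xi'')_j)-\langle\xi',z\rangle$. Its Hessian $\mathsf H=A^\top A+K^\top\operatorname{diag}(\psi''(u))K$ is a Schur complement of $A_W$, and block inversion gives

$$\|A_W^{-1}\|\le1+(1+\|K\|^2)\,\|\mathsf H^{-1}\|.$$

Thus Theorem 4 controls the well-conditioned critical points of a learned nonconvex regularizer.

## 6 Lower Bounds

We say that a family of losses *shatters* $M$ examples if there is $t\in[0,\frac23]$ with the following property. For each subset of the examples, some $W$ has loss at least $t+\frac13$ on the subset and at most $t$ off it. Under the uniform distribution on these examples, every sample of size $N\le M/6$ then admits weights with generalization gap at least $\frac16$. To see this, make the loss high exactly off the sample.

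In part (a) below, high values refer to $\ell^-_\mu$ and low values to $\ell^+_{\mu/2}$, as in (6). In parts (b)–(e), the networks are well posed and the loss is $\mathbb E_\xi\ell(x^\star,y)$.

**Theorem 6 (Sharpness).** There are architectures satisfying Assumptions 1 and 2 with $R=1$ and the following properties.

(a) For all large $k$, all $\mu\le1$ and all integers $m\ge1$, with $B^2=m\mu^2$ and $s=\mu/2$, at least $ckB^2/\mu^2$ examples are shattered.

(b) With $k=1$ and $J_W=0$, at least $\lfloor B^2/s^2\rfloor$ examples are shattered.

(c) For all large $k$, with $B=s=1$ and $\sigma_{\min}(A_W)\ge\mu=2^{-k-1}$ almost everywhere, $1/(4\mu^2)$ examples are shattered.

(d) With $s=0$, $B=1$, a $1$-Lipschitz loss, and a piecewise linear $4$-Lipschitz operator whose Jacobian vanishes at every equilibrium, $4^{k-1}$ examples are shattered.

(e) With $p$ parameters, $B=3\sqrt p$, $s=3^{-k}/2$ and a $1$-Lipschitz loss, $pk$ examples are shattered.

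(f) With $k=2$, $p=1$, $B=1$ and $s=1/20$, the loss $\ell^-_1=\ell^-_{1/2}$ shatters arbitrarily many examples.

Parts (a) and (b) match the two terms $kB^2/\mu^2$ and $B^2R^2/s^2$ of $\Gamma$. Part (c) shows that, even under uniqueness, the dependence on $\mu$ is optimal up to a logarithm. Part (d) shows that a perfectly regularized Jacobian, without noise or smoothness, can leave the sample complexity exponential in $k$. Part (e) matches the term $p\log(1/s)$ in Theorem 5. Part (f) shows that $\ell^+_{\mu/2}$ cannot be replaced by $\ell^-_{\mu/2}$ in (6). These examples use the generality of Assumption 1, and we do not claim that they are all standard ReLU layers.

## 7 Conclusion

With noise on the biases, implicit networks need no global contraction in order to generalize. The distance from initialization and the Jacobian at the equilibria give a norm-based bound, and the number of parameters gives a bound with no stability hypothesis.

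Our results concern exact equilibria and do not guarantee that a solver finds one. When there are several equilibria, the training term (3) may be costly to evaluate. We also do not know whether the factor $k$ in (7) is necessary under uniqueness, since the example in Theorem 6(a) has many badly conditioned equilibria.

## A Proofs

### A.1 Proof of Lemma 1

The function $\det(I-GM)$ is affine in each row of $G$. Its average over all $2^k$ sign changes of the rows is therefore $\det I=1$. Sign changes preserve both $E$ and the law of $G$, which proves the first claim.

Expanding in principal minors and applying the Cauchy–Binet formula gives

$$\det(I-GM)=\sum_{j\ge0}(-1)^j\sum_{|\alpha|=|\beta|=j}\det G_{\alpha\beta}\,\det M_{\beta\alpha},$$

where $\alpha\subset[k]$ and $\beta\subset[n]$. Distinct minors of $G$ are orthogonal in $L^2$, because some row or column occurs in only one of them. A minor of order $j$ has second moment $j!\,a^{2j}$.

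The squared minors of order $j$ of $M$ sum to the $j$th elementary symmetric function of the eigenvalues of $M^\top M$, which is at most $\|M\|_F^{2j}/j!$. Hence

$$\mathbb E_G\det(I-GM)^2\le\sum_{j\ge0}(a^2\|M\|_F^2)^j\le2.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Write $F=F_W$, so that $F_{W+G_1}(x)=F(x)-G_1f(x)$. Since $G_1f(x)\sim N(0,(s^2-v(x))I)$,

$$\mathbb E_{G_1}\varphi_{v(x)}(F(x)-G_1f(x))=\varphi_{s^2}(F(x)).$$

The first claim now follows from (2).

For the second, put $\bar b(\xi)=\sum_{F(x)=\xi}|b(x)|$. We may assume $\mathbb E_\xi\bar b^2<\infty$. Let $u(x)=f(x)/R$, so that $\|u\|\le1$ on $\mathcal X$. For fixed $x,x'\in\mathcal X$, the function

$$(\zeta,\zeta')\mapsto\mathbb E_{G_1}\big[\varphi_{v(x)}(\zeta-G_1f(x))\,\varphi_{v(x')}(\zeta'-G_1f(x'))\big]$$

is the density of a jointly Gaussian pair. Each member has covariance $s^2I$, and the cross-covariance is $\frac{s^2}2\langle u(x),u(x')\rangle I$. By Mehler's formula, this density equals

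$$\varphi_{s^2}(\zeta)\,\varphi_{s^2}(\zeta')\sum_{\alpha\in\mathbb N_0^k}2^{-|\alpha|}\langle u(x),u(x')\rangle^{|\alpha|}\,h_\alpha(\zeta/s)\,h_\alpha(\zeta'/s), \tag{8}$$

where the $h_\alpha$ are the orthonormal Hermite polynomials.

Write $I_b^2$ as a double integral and insert (8) at $\zeta=F(x)$, $\zeta'=F(x')$. We may integrate term by term. Indeed, by (2), the integrals of the absolute values of the terms sum to at most

$$\sum_\alpha2^{-|\alpha|}\big(\mathbb E_\xi[\bar b(\xi)|h_\alpha(\xi/s)|]\big)^2\le2^k\,\mathbb E_\xi\bar b^2<\infty.$$

Define the tensor-valued functions $\Phi_j(\xi)=\sum_{F(x)=\xi}b(x)\,u(x)^{\otimes j}$. They satisfy $\|\Phi_j\|\le\bar b$ in the Euclidean tensor norm. Using $\langle u,u'\rangle^j=\langle u^{\otimes j},u'^{\otimes j}\rangle$ and (2), we obtain

$$\mathbb E_{G_1}I_b^2=\sum_{j\ge0}2^{-j}\sum_{|\alpha|=j}\big\|\mathbb E_\xi[\Phi_j(\xi)h_\alpha(\xi/s)]\big\|^2\le\sum_{j\ge0}2^{-j}\,\mathbb E_\xi\|\Phi_j\|^2\le2\,\mathbb E_\xi\bar b^2.$$

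The first inequality is Bessel's inequality, applied to each coordinate of each $\Phi_j$. $\blacksquare$

### A.3 Proof of Lemma 3

Step 1 identifies a good event for $G_2$. Step 2 proves the upper bound. Step 3 constructs a minorant of $H$ with small second moment, and Step 4 uses it to prove the lower bound.

**Step 1.** Let $\Pi$ be the orthogonal projection onto the direction space of the affine subspace in Assumption 1. Then $D(x)=\nabla f(x)$ satisfies $D=\Pi D$ and $\|D\|\le1$. Define

$$E=\{\|G_2\Pi\|\le\mu/4\}.$$

A standard Gaussian matrix with $k$ rows and at most $k$ columns has norm exceeding $2\sqrt k+t$ with probability at most $e^{-t^2/2}$. Since $(2\sqrt k+\sqrt{2\log N})^2\le6(k+\log N)$, we have $\Pr(E)\ge1-1/N$. The event $E$ is invariant under sign changes of rows.

We have $A_{V_2}=A_W-G_2D$. On $E$, the smallest singular values of these two matrices therefore differ by at most $\mu/4$, simultaneously for all $x$. Thus

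$$\mu\text{-regular for }W\ \Longrightarrow\ \tfrac{3\mu}4\text{-regular for }V_2\ \Longrightarrow\ \tfrac\mu2\text{-regular for }W. \tag{9}$$

At a point that is $\mu/2$-regular for $W$, put $M(x)=D(x)A_W(x)^{-1}$ and $r(x)=\det(I-G_2M(x))$. On $E$ we have $\|G_2M(x)\|\le\frac12$, so $r(x)>0$ and

$$|\det A_{V_2}(x)|=r(x)\,|\det A_W(x)|. \tag{10}$$

Lemma 1 gives $\mathbb E_{G_2}[\mathbf 1_Er(x)]=\Pr(E)$. If $x$ is $\mu$-regular for $W$, then $a_2^2\|M(x)\|_F^2\le a_2^2k/\mu^2\le\frac12$, so also $\mathbb E_{G_2}r(x)^2\le2$.

**Step 2.** By (9) and (10), $\mathbf 1_EH\le\mathbf 1_EI_b$, where $b=\ell r$ on the points that are $\mu/2$-regular for $W$ and $b=0$ elsewhere. Averaging over $G_1$ by Lemma 2, and then over $G_2$, gives

$$\mathbb E_{Q_W}[\mathbf 1_EH]\le\Pr(E)\,\ell^+_{\mu/2}.$$

Since $X\le1$ and $\Pr(E^c)\le1/N$, the first claim follows.

**Step 3.** The sum $Z_\mu(\xi)$ is finite almost surely, because (3) is the integral of a bounded function over a bounded set. Define

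$$\omega(x)=\frac{\ell(x,y)\,\mathbf 1\{x\text{ is }\mu\text{-regular for }W\}}{\max\{1,Z_\mu(F_W(x))\}}.$$

Almost surely,

$$\sum_{F_W(x)=\xi}\omega(x)=\min\{1,Z_\mu(\xi)\}\le1. \tag{11}$$

Let $H_0=\mathbf 1_EI_{\omega r}$. By (9) and (10), $0\le H_0\le H$. Lemma 2, Step 1 and (11) give $\mathbb E_{Q_W}H_0=\Pr(E)\,\ell^-_\mu$.

By Cauchy–Schwarz and (11), $(\sum\omega|r|)^2\le\sum\omega r^2$, where both sums run over the solutions of $F_W(x)=\xi$. Lemma 2 therefore gives

$$\mathbb E_{Q_W}H_0^2\le2\,\mathbb E_\xi\sum_{F_W(x)=\xi}\omega(x)\,\mathbb E_{G_2}r(x)^2\le4\,\ell^-_\mu.$$

**Step 4.** The function $g$ increases on $[0,1]$ and attains its global maximum at $1$. Hence $g(X)\ge g(\lambda H_0)$, and

$$\mathbb E_{Q_W}g(X)\ge\lambda\Big(1-\frac1N\Big)\ell^-_\mu-2\lambda^2\ell^-_\mu\ge\lambda(1-2\lambda)\,\ell^-_\mu-\frac1N.\qquad\blacksquare$$

### A.4 Proof of Lemma 4

Suppose that the vectors associated with $w_1,\dots,w_M$, where $M\ge2$, are pairwise more than $3/N$ apart. It suffices to bound $M$, since a maximal family of this kind is a cover.

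The polynomials

$$P_{ia}(w)=\int\operatorname{sign}(q_i(w_a,x))\,q_i(w,x)\,d\nu_i(x)$$

have degree at most $k$. They satisfy $|P_{ia}|\le n_i$ everywhere, with equality at $w_a$. Let $t=2\lceil N\log M\rceil\le4N\log M$ and $P_i=\sum_aP_{ia}^t$. For every $a$,

$$n_i(w_a)\le P_i(w_a)^{1/t}\le M^{1/t}n_i(w_a)\le e^{1/N}n_i(w_a).$$

After truncation at $1$, the value $P_i(w_a)^{1/t}$ therefore exceeds $n_i(w_a)$ by an amount in $[0,1/N]$.

It follows that for $a\ne b$ there are $i,j\in[N]$ such that $j/N$ lies strictly between $P_i(w_a)^{1/t}$ and $P_i(w_b)^{1/t}$. Thus the $N^2$ polynomials $P_i-(j/N)^t$, of degree at most $kt$, realize at least $M$ sign vectors. With $u=(\log M)/p$, Theorem 3 gives

$$u\le\log(8ektN^2/p)\le\log(32ekN^3)+\log u\le\log(32ekN^3)+u/2.\qquad\blacksquare$$

### A.5 Proof of Theorem 4

Let $X$ and $g$ be as in Lemma 3. For $t\ge0$ we have $e^{-t}\le1-g(t)$ and $e^{g(t)}\le1+t$. For each fixed $V$, averaging over the data distribution therefore gives

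$$\mathbb E\,e^{-X}\le e^{-\mathbb Eg(X)},\qquad \mathbb E\,e^{g(X)}\le e^{\mathbb EX}.$$

By independence of the examples, both $N(\mathbb Eg(X)-\hat{\mathbb E}X)$ and $N(\hat{\mathbb E}g(X)-\mathbb EX)$ satisfy the hypothesis of Theorem 2. Apply that theorem to each, with failure probability $\delta/2$, prior $Q_0$ and posterior $Q_W$. The divergence is

$$\mathrm{KL}(Q_W\|Q_0)=\|W\|_F^2\Big(\frac1{2a_1^2}+\frac1{2a_2^2}\Big)=\|W\|_F^2\Big(\frac{R^2}{s^2}+\frac{48(k+\log N)}{\mu^2}\Big).$$

Lemma 3 holds for every example, so the first application yields

$$\lambda(1-2\lambda)\,\mathbb E\,\ell^-_\mu\le\hat{\mathbb E}\min\{1,\lambda\ell^+_{\mu/2}\}+\frac{\Gamma(\|W\|_F)}N.$$

The second yields the same inequality with $\mathbb E$ and $\hat{\mathbb E}$ exchanged. Dividing by $\lambda$ proves (5) and its counterpart.

For (6), take $\lambda=\sqrt{\Gamma(B)/(2N)}$ and use $\ell^-_\mu\le1$. If this value exceeds $\frac12$, then (6) is trivial. $\blacksquare$

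### A.6 Proof of Theorem 5

We may assume $p\le N$. Fix the sample. Cover the parameter ball by at most $(1+2N\kappa)^p$ balls of radius $B/(N\kappa)$ with centers in it.

Let $W$ lie in the ball centered at $\bar W$. On $\mathcal X$, both residuals $F_W$ and $F_{\bar W}$ have norm at most $C_0+BR$. Hence

$$\big|\log\varphi_{s^2}(F_W(x))-\log\varphi_{s^2}(F_{\bar W}(x))\big|\le\frac{(C_0+BR)R\,\|W-\bar W\|_F}{s^2}\le\frac1N.$$

By (2), $\ell^+_0(W;d_i,y_i)$ is within a factor $e^{\pm1/N}$ of

$$n_i(W)=\int_{\mathcal X}|\det A_W(x;d_i)|\ \ell(x,y_i)\,\varphi_{s^2}(F_{\bar W}(x;d_i))\,dx.$$

After truncation at $1$, the two quantities differ by at most $1/N$.

The determinant is a polynomial of degree at most $k$ in $W$, with coefficients bounded on $\mathcal X$, so Lemma 4 applies. Taking the union over all balls gives a $4/N$-cover of the class $\min\{1,\ell_0^+\}$ on the sample. Its log-cardinality is at most

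$$\mathcal E=p\log(1+2N\kappa)+2p\log(32ekN^3).$$

By Massart's lemma, the empirical Rademacher complexity is at most $4/N+\sqrt{2\mathcal E/N}$. The claim follows from Theorem 26.5 of Shalev-Shwartz and Ben-David (2014), applied to the class and to its negative. $\blacksquare$

### A.7 Proof of Corollary 1

Apply the second inequality of (6) to the loss $1-\ell$. By uniqueness, its left side is at least $1-\hat{\mathcal L}(W)-\hat{\mathbb P}(x^\star\text{ is not }\mu\text{-regular})$. The expectation on its right side is at most $1-\mathcal L(W)$. Rearranging gives (7).

The second statement follows in the same way from Theorem 5, since $T_0$ and $f$ are almost surely differentiable at $x^\star$. $\blacksquare$

### A.8 Proof of Corollary 2

Put $r=\rho/8$. Suppose that $\sigma_{\min}(A_W(x))\ge\mu/4$ and $\|\zeta\|\le\mu r/8$. On the closed ball of radius $r$ around $x$, the map

$$u\mapsto u-A_W(x)^{-1}\big(F_W(u)-F_W(x)-\zeta\big)$$

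has Lipschitz constant at most $4\beta r/\mu\le\frac12$, and it moves the center by at most $r/2$. It therefore has a fixed point $x'$ in the ball. By well-posedness, $x'$ is the only solution of $F_W(x')=F_W(x)+\zeta$. Moreover $\|A_W(x')-A_W(x)\|\le\mu/8$.

Choose

$$s=\frac{\mu r}{8(\sqrt k+\sqrt{2\log N})},$$

so that $\Pr(\|\xi\|>\mu r/8)\le1/N$. Apply the second inequality of (6) at level $\mu/2$, with loss $\mathbf 1\{\mathsf m>\gamma/2\}$. In doing so, replace $\mathcal X$ by its closed $r$-neighborhood and $R$ by $R+r$.

If $x^0$ is $\mu$-regular and $\mathsf m(x^0,y)>\gamma$, the first paragraph with $x=x^0$ and $\zeta=\xi$ gives $\ell^-_{\mu/2}\ge1-1/N$.

Conversely, suppose that $\|\xi\|\le\mu r/8$ and that $x^\star$ is $\mu/4$-regular with margin above $\gamma/2$. Taking $x=x^\star$ and $\zeta=-\xi$ gives $\mathsf m(x^0,y)>0$. Hence $\ell^+_{\mu/4}\le\mathbf 1\{\mathsf m(x^0,y)>0\}+1/N$.

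Substituting these two estimates into (6) gives the claimed inequality with error $2/N+\sqrt{8\Gamma(B)/N}$. The stated form follows from

$$\frac{(R+r)^2}{s^2}\le C\Big(1+\frac R\rho\Big)^2\frac{k+\log N}{\mu^2}.\qquad\blacksquare$$

### A.9 Proof of Lemma 5

Let $F(h)=h-W_1\sigma(h)$. Then $F(h)-F(h')=(I-W_1D)(h-h')$ for some diagonal $D$ with entries in $[0,1]$. The function $\det(I-W_1D)$ is affine in each entry of $D$. At each vertex of the cube it equals $1$ or a principal minor of $I-W_1$, so it is positive on the whole cube.

By compactness, $\|F(h)-F(h')\|\ge\eta\|h-h'\|$ for some $\eta>0$. Thus $F$ is injective with closed image. The image is also open by invariance of domain, so $F$ is a bijection. The output $o$ is then determined by $h$.

For the second claim, the identity $(I-W_1\Sigma)^{-1}=I+W_1(I-\Sigma W_1)^{-1}\Sigma$ bounds the norm of this inverse by $1+2\Lambda$. Since $A_W$ is block triangular,

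$$\|A_W^{-1}\|\le1+(1+\Lambda)(1+2\Lambda)\le7\Lambda^2.\qquad\blacksquare$$

### A.10 Proof of Theorem 6

In every construction, only the first row $w$ of $W$ is nonzero. We take $\mathcal X$ to be a ball large enough that the equilibria described lie in it with probability at least $0.999$. Let $\Delta(t)=\operatorname{dist}(t,2\mathbb Z)$, and let $\operatorname{clip}_a$ denote truncation to $[-a,a]$.

**(a)** A random choice gives unit vectors $v_a\in\mathbb R^k$, indexed by $a\in\{0,1\}^q$ with $q\ge ck$, such that $|\langle v_a,v_{a'}\rangle|\le\frac14$ for $a\ne a'$. Let $\theta$ be a piecewise linear curve in the unit ball, parameterized by $\mathbb R$. On disjoint intervals $I_a$ it runs from $-v_a$ to $v_a$ at unit speed, and elsewhere its speed is at most $\frac14$.

For inputs $j\in[m]$, take

$$T_0(x)=x_1e_1,\qquad f(x;j)=e_j\otimes\theta(x_1),\qquad w=\mu(v_{a_1},\dots,v_{a_m}).$$

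Then $\|W\|_F^2=m\mu^2$. Equation (1) reads $-\mu\langle v_{a_j},\theta(x_1)\rangle=\xi_1$ and $x_i=\xi_i$ for $i>1$.

The smallest singular value of $A_W$ is $\mu$ when $x_1$ is interior to $I_{a_j}$, and at most $\mu/4$ at all other points of differentiability. So there is at most one $\mu/2$-regular equilibrium. With probability at least $0.9$ it exists and is $\mu$-regular, because $\Pr(|\xi_1|<2s)>0.95$.

For labels $y\in[q]$, let $\ell(x,y)$ be the $y$th bit of $a$ when $x_1\in I_a$, and zero outside these intervals. Choosing $a_1,\dots,a_m$ freely shatters the $mq$ examples $(j,y)$.

**(b)** Take $T_W(x;d)=\langle w,d\rangle$, inputs $e_1,\dots,e_m$ with $m=\lfloor B^2/s^2\rfloor$, weights $w\in\{\pm s\}^m$, and $\ell=\mathbf 1\{x>0\}$. The loss at $e_i$ is above $0.84$ or below $0.16$, according to the sign of $w_i$.

**(c)** Take inputs $e_1,\dots,e_m$ with $m=4^k$, weights $w\in\{\pm2^{-k}\}^m$, features $f(x;d)=\Delta(x_k)\,d$, and the system

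$$x_1=\langle w,d\rangle\Delta(x_k)+\xi_1,\qquad x_{j+1}=2\Delta(x_j)+\xi_{j+1}\quad(j<k).$$

Eliminating $x_2,\dots,x_k$ leaves a $\frac12$-contraction in $x_1$, so the system is well posed.

Put $\chi(x)=\prod_j\Delta'(x_j)\in\{\pm1\}$, which is defined almost everywhere. At input $e_i$, let $\pi=2^{k-1}w_i\chi=\pm\frac12$. Then $J_W^k=\pi I$ and $\det A_W=1-\pi$. Hence $A_W^{-1}=(1-\pi)^{-1}\sum_{j<k}J_W^j$ has norm at most $2^{k+1}$.

Let $\ell=\mathbf 1\{\chi=1\}$. By (2), the expected loss at $e_i$ is

$$(1-2^{k-1}w_i)\int\ell(x)\,\varphi_1(F_W(x))\,dx.$$

At $W=0$ the integral equals $\frac12$, by the symmetry $x_1\mapsto-x_1$. Passing to $W$ shifts only the first coordinate of the residual, and by at most $2^{-k}$. The first Gaussian factor therefore changes by at most $C2^{-k}e^{-x_1^2/4}$, while the remaining factors integrate to one over $x_2,\dots,x_k$. So the loss is $\frac14+O(2^{-k})$ or $\frac34+O(2^{-k})$, according to the sign of $w_i$.

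**(d)** Take inputs $e_1,\dots,e_m$ with $m=4^{k-1}$, weights $w\in\{\pm2^{1-k}\}^m$, and

$$x_1=\langle w,d\rangle,\qquad x_{j+1}=4\operatorname{clip}_{2^{j-k-1}}(x_j)\quad(j<k).$$

At input $e_i$, induction gives $x_j=2^{j-k}\operatorname{sign}w_i$. Every truncation is strictly saturated, so $J_W=0$ at the equilibrium. The loss given by truncating $x_k$ to $[0,1]$ equals $\mathbf 1\{w_i>0\}$.

**(e)** We use bit extraction, as in Bartlett et al. (1998). Take inputs $e_1,\dots,e_p$, weights $w\in[0,3]^p$, and

$$x_1=\langle w,d\rangle+\xi_1,\qquad x_{j+1}=3\Delta(x_j)+\xi_{j+1}\quad(j<k).$$

For labels $j\in[k]$, let $\ell(x,j)$ be $x_j-1$ truncated to $[0,1]$.

The map $3\Delta$ sends both $[0,1]$ and $[2,3]$ onto $[0,3]$. For any bits $b_1,\dots,b_k$, we can therefore choose $w_i$ so that the noiseless state has $x_j\in[2b_j,2b_j+1]$ for all $j$. Its loss on label $j$ is then $b_j$. The noise changes each $x_j$ by at most $s3^k/2=\frac14$ in expectation. Hence the $pk$ examples $(e_i,j)$ are shattered.

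**(f)** Take

$$x_1=w\operatorname{clip}_{1/2}(x_2)+\xi_1,\qquad x_2=\operatorname{clip}_1(5x_2/4)+\xi_2.$$

We have $J_W=0$ where $|x_2|>\frac45$, and $\sigma_{\min}(A_W)\le\frac14$ at points of differentiability with $|x_2|<\frac45$. Thus $\ell^-_1=\ell^-_{1/2}$. When $|\xi_2|<\frac15$, which has probability above $0.9999$, there are exactly two equilibria with $|x_2|>\frac45$. They have $x_1=\xi_1\pm w/2$.

For labels $j\ge1$, let $\ell(x,j)=\mathbf 1\{16^jx_1\bmod1<\frac12\}$. The variable $16^j\xi_1$ has standard deviation at least $0.8$, so its density modulo $1$ is within $10^{-4}$ of uniform. Two half-circles at distance $t\le\frac12$ have a union of measure $\frac12+t$. Therefore

$$\Big|\ell^-_1(w;j)-\tfrac12-\operatorname{dist}(16^jw,\mathbb Z)\Big|\le0.01.$$

For any bits $b_1,\dots,b_M$, take $w=\frac12\sum_jb_j16^{-j}$. Then $16^jw$ is within $\frac1{30}$ of $b_j/2$ modulo $1$. The loss is below $0.55$ when $b_j=0$ and above $0.95$ when $b_j=1$. $\blacksquare$
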